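# Attaining the Maximum Likelihood of Logistic Random Dot Product Graphs by Iterated Spectral Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logistic Random Dot Product Graph (RDPG), the log-odds of an edge is an inner product of latent positions minus an offset. O'Connor, Médard and Feizi stated that a rescaled spectral embedding attains a $1-\epsilon$ fraction of the maximum likelihood whenever the maximum-likelihood positions are short and of comparable length. We show that this fails for large graphs, and we give a spectral method that does attain the fraction $1-\epsilon$. Its guarantee is deterministic, needs no initial estimate, and allows positions that are not short. It uses a spectral condition that every maximizer satisfies up to an explicit factor, which tends to one as the positions shrink. We also give a checkable certificate that a critical point is the unique maximizer over all latent positions, with no norm constraint. For graphs drawn from the model, the method succeeds down to logarithmic degree and logarithmic signal-to-noise ratio. In one dimension we determine the asymptotic likelihood ratio of the original method.

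## 1 Introduction

Graph clustering and visualization often begin by embedding the nodes in a Euclidean space. Spectral embeddings are cheap to compute. Likelihood-based embeddings, which go back to Hoff et al. [2], come from a statistical model but require a nonconvex optimization. It is natural to ask when eigenvector computations can solve that optimization.

O'Connor, Médard and Feizi [1] studied this question for the logistic RDPG. Their method, which we call the *one-shot method*, rescales the leading eigenvectors of the mean-centered adjacency matrix by logistic regression. Their Theorem 1 concerns any graph whose maximum-likelihood (ML) positions are short and of comparable length. It states that the ratio of the one-shot likelihood to the maximum tends to one as the positions shrink, uniformly in the size of the graph. They left open whether ML positions are short when the true positions are.

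Later work has concentrated on random graphs and on likelihoods restricted to a bounded set. Ma, Ma and Yuan [3] bounded the estimation error of projected gradient descent. Li et al. [4] proved asymptotic normality of the norm-constrained ML estimator, for densities down to $n^{-1+\epsilon}$. Tian, Sun and He [5] showed that a gradient method converges to this constrained estimator when the log-odds are bounded and the signal has constant strength. These papers include degree parameters, which we do not. Dalavai and Chandna [6] showed that a centered spectral embedding of the logistic RDPG is inconsistent for a fixed signal and consistent for a shrinking one. They also proved local convergence of gradient descent on the population likelihood. None of these results compares an algorithm with the unconstrained maximum of the likelihood, which is the benchmark in [1].

In this paper we prove four results about that benchmark.

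1. For every graph whose ML solution satisfies a spectral condition, iterated eigenvalue thresholding reaches likelihood ratio $1-\epsilon$ in $O(\log(n/\epsilon))$ rounds (Theorem 1). The positions need not be short or of comparable length. Under the hypotheses of [1], any fixed relative eigengap of the centered adjacency matrix is enough (Corollary 1).
2. A well-conditioned critical point with a small residual is the unique unconstrained maximizer (Theorem 2). This result is also deterministic.
3. Suppose that the graph is drawn from the model, with density of order $p$ and squared lengths of order $\tau$. Then the ML solution exists and is found by our method once $np\tau^2\ge C\log n$ (Theorem 3). In this range the question left open in [1] has a positive answer.
4. In dimension one, the one-shot likelihood ratio has an explicit asymptotic form (Theorem 4). It can tend to zero under the hypotheses of [1], so Theorem 1 of [1] is false as stated (Corollary 2).

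Several ingredients are known. Iterated singular value decompositions for binary data are due to de Leeuw [7], and were combined with nonconvex thresholding in [8]. Our thresholding rule is the firm shrinkage of [9]. For least squares under restricted isometry, spectral gaps at stationary points are used to prove uniqueness and optimality in [10], [11]. The logistic likelihood has two further difficulties: it has no curvature on the diagonal, and its curvature vanishes at infinity.

## 2 Logistic Random Dot Product Graphs

This section presents the algorithm and the deterministic results. All proofs are in Section 5.

### 2.1 Definitions

Let $A$ be the adjacency matrix of a simple graph on $n>d$ nodes. The dimension $d$ and the offset $\mu$ are given. Put
$$\pi(x)=\frac1{1+e^{\mu-x}},\qquad p=\pi(0),\qquad s=p(1-p),\qquad \mathcal S=\{VV^T:V\in\mathbb R^{n\times d}\}.$$
We write $v_i$ for row $i$ of $V$, $\|\cdot\|$ for the operator norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

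**Definition 1 (Logistic RDPG).** For $X\in\mathcal S$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\pi(X_{ij})$. An *ML solution* is a maximizer $X^*$ of
$$\ell(X)=\log P(A\mid X),\qquad X\in\mathcal S. \tag{1}$$

**Definition 2 (Residual).** The matrix $R(X)$ has zero diagonal and off-diagonal entries $A_{ij}-\pi(X_{ij})$. A matrix $Z\in\mathcal S$ is *critical* if $R(Z)Z=0$. If $Z$ has rank $d$, let
$$\theta(Z)=\frac{\lambda_1(R(Z))}{s\,\lambda_d(Z)}.$$

The gradient of $\ell(VV^T)$ in $V$ is $R(VV^T)V$, so ML solutions are critical. Up to a multiple of the identity, $B=R(0)$ is the centered adjacency matrix of [1]. The deterministic results allow $\mu$ to be chosen from the data.

### 2.2 Maximum-Likelihood Inference of Latent Position Vectors

For $0<a<b$, define
$$\varphi(y)=\begin{cases}0,&y\le a,\\ b(y-a)/(b-a),&a<y<b,\\ y,&y\ge b.\end{cases}$$
We apply $\varphi$ to a symmetric matrix through its eigenvalues.

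> **Algorithm 1 (Iterated spectral embedding).**
>
> **Require:** $A,d,\mu$, a bound $\tau>0$, a margin $g\in(0,1]$, and a number of rounds $k$.
>
> 1. Set $m=1-\tanh\tau$ and $\eta=1/(s\cosh\tau)$.
> 2. Define $\mathcal T(X)=\bar X+\eta R(\bar X)$, where $\bar X$ is $X$ with its entries clipped to $[-\tau,\tau]$.
> 3. For each $b\ge\tau$ of the form $n\tau(1-g/4)^i$, $i=0,1,\dots$, set $a=(1-g/2)mb$ and $X_0=0$. Compute $X_{j+1}=\varphi(\mathcal T(X_j))$ for $0\le j<k$, and keep the top $d$ eigenpairs of $X_k$ as a candidate.
> 4. Return the candidate $\hat X=\hat V\hat V^T$ with the largest likelihood.

There are $O(g^{-1}\log n)$ values of $b$, and each round is one eigendecomposition. The first round thresholds $\eta B$, so it uses the same eigenvectors as the one-shot method.

The quantity $\theta$ governs convergence. We first record what optimality alone says about it.

**Lemma 1.** Every ML solution with $\max_iX^*_{ii}\le\tau$ satisfies $\lambda_d(X^*)\ge e^{-2\tau}$ and $\theta(X^*)\le e^{\tau}$.

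The iteration contracts when $\theta$ is below $e^{-\tau}$.

**Lemma 2.** Let $Z\in\mathcal S$ be critical, with
$$\max_iZ_{ii}\le\tau,\qquad \theta(Z)\le(1-g)e^{-\tau},\qquad \lambda_d(Z)\ge\frac{144\,\tau}{(mg)^3}. \tag{2}$$
If $(1-g/4)\lambda_d(Z)\le b\le\lambda_d(Z)$, then $\|X_k-Z\|_F\le(1+\tau)nq^k$, where
$$q=\frac{\tanh\tau+3\sqrt{\tau/(mg\lambda_d(Z))}}{\tanh\tau+mg/2}\le1-\frac{mg}4. \tag{3}$$

The last condition in (2) is mild, since $\lambda_d(Z)$ has order $n\tau$ for well-spread positions. Our main theorem follows.

**Theorem 1.** Let $A$ be any graph with an ML solution $X^*$ that satisfies (2). Then the output of Algorithm 1 satisfies
$$\frac{P(A\mid\hat X)}{P(A\mid X^*)}\ge\exp\!\big(-(1+\tau)n^2q^k\big).$$
In particular, the ratio exceeds $1-\epsilon$ when $k\ge\frac4{mg}\log\frac{(1+\tau)n^2}{\epsilon}$.

No smallness of $\tau$ is assumed. When $\tau$ is small, the bounds on $\theta$ in the two lemmas nearly meet, and (2) follows from an observable eigengap.

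**Corollary 1.** For every $d$ and $g_0\in(0,1]$ there is $\delta>0$ with the following property. Suppose that a graph has an ML solution with $\max_iX^*_{ii}\le\delta$, and that
$$\lambda_d(B)-\lambda_{d+1}(B)\ge g_0\lambda_1(B).$$
Then Theorem 1 applies with $\tau=\delta$ and $g=g_0/4$, and $q\le1/2$.

**Remark 1.** The hypotheses of [1] are that $\tau:=\max_iX^*_{ii}\le\frac\gamma n\operatorname{tr}X^*$ and that $h^*$ is small. Here $h^*$ is the off-diagonal average of $f(X^*_{ij})$, where $f(x)=\int_0^x(\pi(y)-p)\,dy$. For $n\ge2\gamma^2d$,
$$\sum_{i\ne j}(X^*_{ij})^2\ge\frac{(\operatorname{tr}X^*)^2}{d}-n\tau^2\ge\frac{n^2\tau^2}{2\gamma^2d}.$$
Also, $f(x)$ is at least a constant times $sx^2/(1+\tau)$ for $|x|\le\tau$. So for fixed $\mu,d,\gamma$, those hypotheses imply the smallness required in Corollary 1.

### 2.3 Certifying the Global Maximum

Like the theorem of [1], Theorem 1 makes an assumption about an unknown maximizer. We now replace that assumption by conditions that can be checked at any critical point.

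From here on, $\mu\ge0$, and $\gamma,M\ge1$ are fixed. The letters $c,C$ denote positive constants that depend only on $d,\gamma,M$.

**Definition 3.** For $0<\tau\le M$, a matrix $Z\in\mathcal S$ is *$\tau$-regular* if $\max_iZ_{ii}\le\tau$ and $\lambda_d(Z)\ge n\tau/\gamma$.

Put $\rho=\|R(Z)\|/(np)$ and $L=\log(e/p)$. We measure distance using
$$H(t)=\min\{t^2,\max(t,1),L\},\qquad \mathcal H(\Delta)=\sum_{i,j}H(\Delta_{ij}).$$
The first lemma excludes distant competitors.

**Lemma 3.** If $Z\in\mathcal S$ and $\max_iZ_{ii}\le M$, then every $X\in\mathcal S$ satisfies
$$\ell(Z)-\ell(X)\ge cp\,\mathcal H(X-Z)-Cn^2p\,\rho^2L\log(e+1/\rho).$$

Since $H$ is bounded, a competitor that is close in this sense may still send some nodes arbitrarily far away. The second lemma excludes these competitors too.

**Lemma 4.** There are constants $c_0,\epsilon_0>0$ with the following property. Suppose that all degrees are at most $\gamma np$, and that $Z=VV^T$ is critical and $\tau$-regular with $\rho\sqrt L\le c_0\tau$. Then every $X\in\mathcal S$ with $\mathcal H(X-Z)\le\epsilon_0n^2\tau^2$ can be written as $(V+W)(V+W)^T$ with
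$$\ell(Z)-\ell(X)\ge c\,np\sum_iH(\sqrt\tau\,|w_i|). \tag{4}$$

**Theorem 2.** There is a constant $c_1>0$ with the following property. Let $A$ be any graph with degrees at most $\gamma np$. Let $Z$ be critical and $\tau$-regular, with
$$\rho^2L\log(e+1/\rho)\le c_1\tau^2. \tag{5}$$
Then $Z$ is the unique maximizer of (1), and it satisfies (2) with $g=1/2$.

## 3 Performance over Random Networks

In this section $A$ is drawn from the logistic RDPG with a $\tau$-regular parameter $X^0=VV^T$. Both $p$ and $\tau$ may tend to zero. For a sufficiently large constant $C_0$, we assume
$$np\tau^2\ge C_0\log n. \tag{6}$$
For two equal communities at $\pm\sqrt\tau$, this is the order of the exact recovery threshold [12].

**Lemma 5.** With probability at least $1-n^{-6}$, all degrees are at most $Cnp$, and there is a critical $Z=(V+W)(V+W)^T$ with $\ell(Z)\ge\ell(X^0)$ and
$$\|W\|_F\le\frac C{\sqrt{p\tau}},\qquad\max_i|w_i|\le C\sqrt{\frac{\log n}{np\tau}},\qquad\|R(Z)\|\le C\sqrt{np}. \tag{7}$$

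Independence also lets us replace the product of logarithms in Lemma 3 by a single logarithm.

**Lemma 6.** With probability at least $1-n^{-6}$, every $X\in\mathcal S$ satisfies
$$\ell(X^0)-\ell(X)\ge cp\,\mathcal H(X-X^0)-Cn\log n.$$

**Theorem 3.** Under (6), with probability at least $1-n^{-5}$, problem (1) has a unique solution, and this solution satisfies (7). Theorem 1 applies to it with $g=1/2$ and with either $4\tau$ or $4M$ as the bound. With the bound $4\tau$, we have $q\le C(\tau+n^{-1/2})$.

Thus $O(\log(n/\epsilon))$ rounds suffice even when $\tau$ is unknown. If $\tau\le n^{-\alpha}$ for a fixed $\alpha>0$, then with the bound $4\tau$ a constant number of rounds makes the likelihood ratio tend to one.

We now turn to the one-shot method. Let $d=1$ and $v_i=\sqrt\tau x_i$, and define
$$\nu_k=\frac1n\sum_ix_i^k,\qquad\kappa_k=\frac{\nu_{k+1}^2}{\nu_2}\Big(\nu_{2k}-\frac{\nu_{k+1}^2}{\nu_2}\Big).$$
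Let $e_1$ be the top unit eigenvector of $B$. The likelihood ratio of the one-shot method is
$$\Lambda=\sup_{t\ge0}\frac{P(A\mid te_1e_1^T)}{P(A\mid X^*)}.$$

**Theorem 4.** Let $n\to\infty$ and $\tau\to0$ subject to (6). On the event of Theorem 3, write $X^*=\lambda uu^T$ with $|u|=1$, and put
$$N=X^*+\frac{R(X^*)-B}{s},\qquad \zeta=|(I-uu^T)Nu|.$$
Then, uniformly on this event,
$$\Lambda=\exp(-s\zeta^2/2)+o(1).$$
In particular:

- (a) If $(1-2p)^2\kappa_2$ is bounded away from zero, then $\Lambda\to0$.
- (b) If $p=1/2$ and $\kappa_3$ is bounded away from zero, then $\Lambda=\exp(-\kappa_3n^2\tau^6/1152)+o(1)$. Hence $\Lambda\to1$ if and only if $\tau=o(n^{-1/3})$.

**Corollary 2.** For $d=1$ and $\mu=0$, there is a sequence of graphs of density exactly $1/2$ with unique ML solutions such that $h^*\to0$, $\max_iX^*_{ii}\le\frac2n\operatorname{tr}X^*$, and $\Lambda\to0$.

At density exactly $1/2$, the offset estimated from the density equals the given offset. The counterexample therefore applies under either convention. The proof in [1] treats the optimal values of its auxiliary problems as bounded. In this example they have order $n^2\tau^2$, so a small relative error does not give a small additive error.

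## 4 Discussion

Eigenvector computations can attain the unconstrained maximum likelihood of the logistic RDPG, but in general one computation is not enough. For the skewed positions in Theorem 4(a), the one-shot method fails at every shrinking signal strength allowed by (6), while Algorithm 1 succeeds throughout.

Three cases are not covered. The first is the window $e^{-\tau}\le\theta(X^*)\le e^\tau$. For short positions it contains only graphs whose $d$th and $(d+1)$st centered eigenvalues nearly coincide. The second is the range of signals below (6). The third is joint maximization over $X$ and $\mu$.

## 5 Proofs

Since $|\pi''|\le\pi'$, we have
$$se^{-|x|}\le\pi'(x)\le se^{|x|}. \tag{8}$$
Given $Z$ and $X$, write $R=R(Z)$ and $\Delta=X-Z$. For $i\ne j$, put
$$D_{ij}(t)=\int_0^t\big(\pi(Z_{ij}+y)-\pi(Z_{ij})\big)dy,\qquad\Gamma_{ij}(t)=R_{ij}t-D_{ij}(t).$$
Then $\Gamma_{ij}(t)=\log\big(P(A_{ij}\mid Z_{ij}+t)/P(A_{ij}\mid Z_{ij})\big)$, so
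$$2\big(\ell(X)-\ell(Z)\big)=\sum_{i\ne j}\Gamma_{ij}(\Delta_{ij}). \tag{9}$$
If $\mu\ge0$ and $\max_iZ_{ii}\le M$, then $cp\le\pi(Z_{ij})\le Cp$, and for $i\ne j$,
$$D_{ij}(t)\ge cp\min(t^2,|t|),\qquad|R_{ij}|\ge\pi'(Z_{ij})\ge cp,\qquad\rho\ge c/\sqrt n. \tag{10}$$
The last bound follows by taking the norm of one row of $R$.

### Proof of Lemma 1

Let $Z=X^*=VV^T$, where $V$ has orthogonal columns and its last column $z$ has $|z|^2=\lambda_d(Z)$. Since $R$ has zero diagonal, $\lambda_1(R)\ge|R_{12}|\ge se^{-\tau}$. Let $w$ be a top unit eigenvector of $R$. As $Rz=0$, we have $w\perp z$.

Replace $z$ by $z+tw$. Optimality, (8) and (9) give
$$0\ge t^2\lambda_1(R)-\tfrac12t^2se^\tau\|zw^T+wz^T\|_F^2+O(t^3).$$
Hence $\lambda_1(R)\le se^\tau\lambda_d(Z)$, and both claims follow. ∎

### Proof of Lemma 2

Write $\lambda=\lambda_d(Z)$ and $Y^*=\mathcal T(Z)=Z+\eta R$. Since $RZ=0$, the matrix $Y^*$ acts as $Z$ on the range of $Z$, where its eigenvalues are at least $b$. On the orthogonal complement it acts as $\eta R$. Using $\eta se^{-\tau}=m$ and $a\ge(1-3g/4)m\lambda$, we get
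$$\eta\lambda_1(R)\le(1-g)m\lambda\le a-mgb/4.$$
Thus $\varphi(Y^*)=Z$ and $\varphi(\eta R)=0$.

The function $\varphi$ has Lipschitz constant
$$\sigma=\frac b{b-a}=\frac1{\tanh\tau+mg/2}\ge1.$$
We claim that for every real $y$ and every eigenvalue $y^*$ of $Y^*$,
$$\big|\sqrt{\varphi(y)}-\sqrt{\varphi(y^*)}\big|\le\frac{\sigma|y-y^*|}{\sqrt{mgb}}.$$
If $y^*\ge b$, divide the Lipschitz bound by $\sqrt{\varphi(y)}+\sqrt{\varphi(y^*)}\ge\sqrt b$. If $y^*\le a-mgb/4$, only $y>a$ matters. In that case $\varphi(y)\le\sigma(y-a)$, and $y-y^*\ge(y-a)+mgb/4\ge\sqrt{mgb(y-a)}$. This proves the claim.

For symmetric matrices with orthonormal eigenpairs $(y_i,e_i)$ and $(y_j^*,e_j^*)$, and any function $h$,
$$\|h(Y)-h(Y^*)\|_F^2=\sum_{i,j}\big(h(y_i)-h(y^*_j)\big)^2(e_i\cdot e_j^*)^2.$$
So for every symmetric $Y$, the matrix $X=\varphi(Y)\succeq0$ satisfies
$$\|X-Z\|_F\le\sigma\|Y-Y^*\|_F,\qquad\|X^{1/2}-Z^{1/2}\|_F\le\frac{\sigma\|Y-Y^*\|_F}{\sqrt{mgb}}.$$

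By (8), the map $x\mapsto x-\eta\pi(x)$ has Lipschitz constant at most $\tanh\tau$ on $[-\tau,\tau]$. The off-diagonal part of $\mathcal T(X)-Y^*$ therefore has Frobenius norm at most $\tanh\tau\,\|X-Z\|_F$. On the diagonal,
$$|\min(X_{ii},\tau)-Z_{ii}|\le2\sqrt\tau\,\big|\sqrt{X_{ii}}-\sqrt{Z_{ii}}\big|,$$
and the last factor is at most the norm of row $i$ of $X^{1/2}-Z^{1/2}$. Since $b\ge3\lambda/4$,
$$\|\mathcal T(\varphi(Y))-Y^*\|_F\le\sigma\Big(\tanh\tau+2\sqrt{\tfrac{\tau}{mgb}}\Big)\|Y-Y^*\|_F\le q\|Y-Y^*\|_F.$$

Iterate from $Y=\eta R$, for which $\varphi(Y)=X_0$ and $\|Y-Y^*\|_F=\|Z\|_F\le n\tau$. This gives $\|X_k-Z\|_F\le\sigma n\tau q^k$, and $\sigma\tau\le\tau/\tanh\tau\le1+\tau$. Finally, by (2) the numerator in (3) is at most $\tanh\tau+mg/4$, while the denominator is at most one. Hence $q\le1-mg/4$. ∎

### Proof of Theorem 1

Since $144\tau\le\lambda_d(X^*)\le n\tau$, the grid contains a value of $b$ covered by Lemma 2. The corresponding candidate $X$ is a best rank-$d$ approximation of $X_k$, so $\|X-X^*\|_F\le2\|X_k-X^*\|_F$. Each term of $\ell$ is 1-Lipschitz in its entry. Therefore
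$$\ell(X^*)-\ell(\hat X)\le\ell(X^*)-\ell(X)\le\tfrac n2\|X-X^*\|_F\le(1+\tau)n^2q^k.\qquad∎$$

### Proof of Corollary 1

Let $Z=X^*$, $\lambda_i=\lambda_i(Z)$, $r=\lambda_1(R)/s$ and $Y=Z+R/s$. By (8), the off-diagonal entries of $Y-B/s$ are at most $(e^\delta-1)|Z_{ij}|$ in absolute value. Its diagonal entries lie in $[0,\delta]$. Lemma 1 gives $\lambda_1\ge e^{-2\delta}$, so
$$\|Y-B/s\|\le\big(\sqrt d(e^\delta-1)+\delta e^{2\delta}\big)\lambda_1.$$
For small $\delta$, Weyl's inequality yields $\lambda_d(Y)-\lambda_{d+1}(Y)\ge g_0\lambda_1/2$.

If $r\ge\lambda_d$, this gap is at most $r-\lambda_d\le(e^\delta-1)\lambda_1$ by Lemma 1, which is a contradiction. So $r<\lambda_d$, and the gap equals $\lambda_d-r$. It follows that $\theta(Z)\le1-g_0/2\le(1-g_0/4)e^{-\delta}$. The last condition in (2) and the bound $q\le1/2$ follow from $\lambda_d\ge e^{-2\delta}$ when $\delta$ is small. ∎

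### Proof of Lemma 3

Let $r=2d$, which bounds the rank of $\Delta$. Put
$$\Sigma=\sum_{i,j}H(|\Delta_{ij}|)\ge\mathcal H(\Delta),\qquad \mathcal E=\|R\|^2/p=n^2p\rho^2.$$
Let $\chi_u$ denote clipping to $[-u,u]$.

*Truncation.* Take $L'=C_1L$, where $C_1\ge r$ is a large constant. Moving $t$ beyond $\pm L'$ either decreases $\Gamma_{ij}(t)$ or increases it by at most $e^{\mu+M-L'}\le p$. By (10), $D_{ij}(\pm L')\ge cpL'\ge2p$. Hence $\Gamma_{ij}(t)\le R_{ij}\chi_{L'}(t)-cpH(|t|)$ for all $t$. The diagonal contributes at most $npL\le CL\mathcal E$ to $p\Sigma$, again by (10). So
$$2\big(\ell(X)-\ell(Z)\big)\le\langle R,\chi_{L'}(\Delta)\rangle-cp\Sigma+CL\mathcal E. \tag{11}$$

*Level sets within a rectangle.* We claim that for every $\epsilon\in(0,1)$, $t>0$ and rectangle $Q=I\times J$,
$$\Big|\sum_QR_{ij}\operatorname{sgn}(\Delta_{ij})\mathbf 1\{|\Delta_{ij}|>t\}\Big|\le\epsilon p|Q|+C_\epsilon\mathcal E. \tag{12}$$
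We use the following theorem of Alon et al. [13]. Any two finite multisets of vectors contain subsets on which the inner products are all nonnegative or all negative. Each subset has relative size at least a positive constant depending only on the dimension.

Apply this to the matrix $(t-\Delta_{ij})$, which has rank at most $r+1$. It splits $Q$ into at most four rectangles, one of which has area at least $c|Q|$ and has $\mathbf 1\{\Delta_{ij}>t\}$ constant on it. Repeat on the other pieces. For any $\epsilon'>0$, we obtain at most $C_{\epsilon'}$ rectangles, and those on which the indicator is not constant have total area at most $\epsilon'|Q|$.

On any rectangle $Q'$ we have $|\sum_{Q'}R_{ij}|\le\|R\|\sqrt{|Q'|}$. Since $|R_{ij}|\le R_{ij}+Cp$, we also have $\sum_{Q'}|R_{ij}|\le\|R\|\sqrt{|Q'|}+Cp|Q'|$. Summing over the pieces gives the bound $C\epsilon'p|Q|+C_{\epsilon'}\|R\|\sqrt{|Q|}$. Treat $-\Delta$ in the same way and apply the arithmetic–geometric mean inequality to obtain (12).

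*Covering the large entries.* Fix $t>0$. Let $n_i$ count the entries of row $i$ with $|\Delta_{ij}|>t$, and let $\mathcal N(t)=\sum_in_i$. Put the rows with $n_i\le\rho^2n$ in one class, and group the others dyadically by $n_i$. There are at most $k=C\log(e+1/\rho)$ classes.

In each class $I$, choose rows that form a basis of maximal volume for the span of its rows. By Cramer's rule, every row in $I$ is a combination of these at most $r$ rows, with coefficients in $[-1,1]$. Let $J_I$ be the set of columns where some chosen row exceeds $t$ in absolute value. Then
$$|\Delta_{ij}|\le rt\ \text{ on }I\times J_I^c,\qquad\sum_I|I||J_I|\le2r\big(\mathcal N(t)+\rho^2n^2\big). \tag{13}$$

*Summation.* Write
$$\chi_{L'}(x)=\chi_r(x)+\int_r^{L'}\operatorname{sgn}(x)\mathbf 1\{|x|>t\}\,dt.$$
For each $t$ in the integral, apply (13) at level $t/r$, and apply (12) on each $I\times J_I$. Since $\int_r^{L'}\mathcal N(t/r)\,dt\le C\Sigma$, the integral contributes at most $C\epsilon p\Sigma+C_\epsilon Lk\mathcal E$ to $\langle R,\chi_{L'}(\Delta)\rangle$.

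For $\chi_r$, use (13) at level one. On the rectangles $I\times J_I$, integrating (12) over $0<t<r$ gives at most $C\epsilon p\Sigma+C_\epsilon k\mathcal E$. On $I\times J_I^c$, we have $\chi_r(\Delta)=\Delta$, which has rank at most $r$. These blocks contribute at most
$$\sqrt r\,\|R\|\sum_I\|\Delta_{I\times J_I^c}\|_F\le C\|R\|\sqrt{k\Sigma}\le\epsilon p\Sigma+C_\epsilon k\mathcal E.$$
Substitute these bounds in (11), and take $\epsilon$ to be a small constant. ∎

### Proof of Lemma 4

We choose a small constant $\delta\le1$ first, and then $\epsilon_0$ and $c_0$. The constants $c,C$ do not depend on these choices. By (10), a small $c_0$ forces $n$ to be large.

*Alignment.* Write $X=UU^T$, $b_i=\max(1,|u_i|/\sqrt\tau)$ and $S_0=\{i:b_i>2\}$. Partition $\mathbb R^d$ into $C$ cones of angular diameter at most $60^\circ$. If $i,j\in S_0$ and $u_i,u_j$ lie in the same cone, then $\Delta_{ij}\ge\tau b_ib_j/4$. Consequently
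$$H(\Delta_{ij})\ge c\tau^2\min(b_i,\sqrt L)\min(b_j,\sqrt L).$$
Summing within cones and using Cauchy–Schwarz gives $\sum_{S_0}\min(b_i,\sqrt L)\le C\sqrt{\epsilon_0}\,n$.

Let $G_0=S_0^c$. For small $\epsilon_0$, we have $V_{G_0}^TV_{G_0}\succeq\frac{n\tau}{2\gamma}I$. By [14, Lemma 5.4], matrices $U',V'$ with $d$ columns satisfy
$$\min_{O^TO=I}\|U'O-V'\|_F^2\le\frac{2\|U'U'^T-V'V'^T\|_F^2}{\lambda_d(V'^TV')}.$$
The entries of $\Delta$ on $G_0\times G_0$ are bounded by $5M$. We may therefore rotate $U$ so that $W=U-V$ satisfies
$$\|W_{G_0}\|_F^2\le\frac{C\|\Delta_{G_0\times G_0}\|_F^2}{n\tau}\le C\epsilon_0n\tau. \tag{14}$$

Put $a_i=\sqrt\tau|w_i|$, $h_i=H(a_i)$ and $h=\sum_ih_i$. Define
$$S=\{i:a_i>\delta\tau\},\quad G=S^c,\qquad T=\{i:a_i>3M\sqrt L\},\quad K=T^c.$$
Then $T\subseteq S_0\subseteq S$. By (14), for small $\epsilon_0$,
$$|S|\le\sum_{j\in S}\min(b_j,\sqrt L)\le\delta n. \tag{15}$$

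*The cost of a displaced row.* For $i\in S_0$ and $j\in G$, we have $\Delta_{ij}=w_i\cdot v_j+u_i\cdot w_j$ and $|u_i\cdot w_j|\le2\delta a_i$. The numbers $(w_i\cdot v_j)^2$, $1\le j\le n$, are at most $a_i^2$ and have average at least $a_i^2/\gamma$. Hence $|\Delta_{ij}|\ge ca_i$ for at least $cn$ indices $j\in G$. By (10),
$$\sum_{j\in G}D_{ij}(\Delta_{ij})\ge cnp\min(a_i^2,a_i)\qquad(i\in S_0). \tag{16}$$

*Pairs within $K$.* On $G_0$ we have $\Delta_{ii}^2\le9\tau|w_i|^2$. Since $n$ is large, (10), (14) and (16) give
$$\sum_{i,j\in K,\ i\ne j}D_{ij}(\Delta_{ij})\ge cnp\sum_Kh_i.$$
Since $RV=0$,
$$\sum_{K\times K}R_{ij}\Delta_{ij}=\sum_{K\times K}R_{ij}\,w_i\cdot w_j-2\sum_{T\times K}R_{ij}\,v_i\cdot w_j.$$
We have $\tau\|W_K\|_F^2\le C\sqrt Lh$ and $|T|\le h/\sqrt L$. The right side is thus at most $C\|R\|(\sqrt L/\tau+1)h\le Cc_0nph$. Therefore
$$\sum_{i,j\in K,\ i\ne j}\Gamma_{ij}(\Delta_{ij})\le-cnp\sum_Kh_i+Cc_0nph. \tag{17}$$

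*Pairs meeting $T$.* Let $i\in T$, so that $h_i=\min(a_i,L)$ and $|\Delta_{ij}|\le3a_ib_j$. A non-edge has $\Gamma_{ij}\le Cp$. An edge has $\Gamma_{ij}(t)\le\min(|t|,CL)$. Thus
$$\Gamma_{ij}(\Delta_{ij})\le Cp+CA_{ij}\min(L,h_ib_j). \tag{18}$$
Let $d_i=\sum_{j\in S}A_{ij}$. Using $RV=0$, the degree bound and (15),
$$\sum_{j\in G}R_{ij}\Delta_{ij}=-\sum_{j\in S}R_{ij}\,w_i\cdot v_j+\sum_{j\in G}R_{ij}\,u_i\cdot w_j\le a_i(d_i+C\delta np).$$
If $d_i/(np)$ is below a small constant, this and (16) give $\sum_{j\in G}\Gamma_{ij}(\Delta_{ij})\le-cnph_i$. Otherwise, (18) and the degree bound show that the same sum is at most $Cnph_i$, since $b_j\le2$ on $G$. In both cases it is at most $-cnph_i+Ch_id_i$.

Put $y_j=\min(b_j,L)$, and apply (18) to the pairs with $j\in S$. The total contribution to (9) of the pairs meeting $T$ is at most
$$-cnp\sum_Th_i+Cp|T||S|+C\sum_{T\times S}A_{ij}\min(L,h_iy_j). \tag{19}$$
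Use $A_{ij}\le R_{ij}+Cp$. Since $h_i\ge\sqrt L$, we have $\min(L,h_iy_j)\le h_i\min(b_j,\sqrt L)$. By (15), the positive terms with a factor $p$ total at most $C\delta nph$.

For the term involving $R$, let $\xi$ be a Cauchy variable of scale $1/2$. For $x,y>0$,
$$\min(L,xy)=\sqrt{Lxy}\;e^{-|\log(xy/L)|/2}=\sqrt{Lxy}\;\mathbb E\,(xy/L)^{\mathrm i\xi}.$$
This is an average of product kernels, so
$$\sum_{T\times S}R_{ij}\min(L,h_iy_j)\le\sqrt L\,\|R\|\Big(\sum_Th_i\Big)^{1/2}\Big(\sum_Sy_j\Big)^{1/2}.$$
On $S$ we have $1\le b_j\le2a_j/(\delta\tau)$. Treating $a_j\le1$ and $a_j>1$ separately gives $y_j\le Ch_j/(\delta\tau)^2$. The last display is therefore at most $C(c_0/\delta)nph$.

Adding (17) and (19) yields
$$2\big(\ell(X)-\ell(Z)\big)\le-(c-C\delta-Cc_0/\delta)\,nph,$$
which proves (4). ∎

### Proof of Theorem 2

Let $X\ne Z$, and take $c_1$ small. If $\mathcal H(X-Z)>\epsilon_0n^2\tau^2$, then Lemma 3 and (5) give $\ell(X)<\ell(Z)$. Otherwise Lemma 4 gives the same conclusion, because $W\ne0$. Condition (2) holds because $\theta(Z)\le2\gamma\rho/\tau$, and because (5) and (10) force $n$ to be large. ∎

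### Proof of Lemma 5

We use the alignment penalty of [5] and a leave-one-out argument in the style of [15]. By (6), $n$ is large and $np\ge\log n$. Let $R^0=R(X^0)$. By [16, Theorem 5.2], a graph with independent edges of probability at most $Cp$, where $np\ge\log n$, satisfies $\|A-\mathbb EA\|\le C'\sqrt{np}$ with probability at least $1-n^{-7}$. We work on this event, so $\|R^0\|\le C\sqrt{np}$. The degree bound follows from Chernoff's inequality.

For a small constant $\delta$, consider
$$F(W)=-\ell(UU^T)+p\|V^TW-W^TV\|_F^2,\qquad U=V+W,$$
on the convex set $\max_i|w_i|\le\delta\sqrt\tau$.

*Strong convexity.* The second derivative of $F$ in a direction $E$ with rows $e_i$ is
$$\tfrac12\sum_{i\ne j}\pi'(u_i\cdot u_j)(u_i\cdot e_j+e_i\cdot u_j)^2-\langle R(UU^T),EE^T\rangle+2p\|V^TE-E^TV\|_F^2.$$
The first term is at least $cp\|VE^T+EV^T\|_F^2-Cp\tau(\delta^2n+1)\|E\|_F^2$. Also, $\|R(UU^T)\|\le C\sqrt{np}+C\delta np\tau$. Expanding the squares shows that
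$$\|VE^T+EV^T\|_F^2+\|V^TE-E^TV\|_F^2\ge2\|VE^T\|_F^2\ge\frac{2n\tau}\gamma\|E\|_F^2.$$
So $F$ is $cnp\tau$-strongly convex. From now on, $W$ denotes its minimizer. Since $\nabla F(0)=-R^0V$, we get $\|W\|_F\le C/\sqrt{p\tau}$.

*Leaving out one node.* Define $F^{(i)}$ by replacing row and column $i$ of $A$ by their expectations. This does not increase $\|R^0\|$, so $F^{(i)}$ is also strongly convex. Its minimizer $W^{(i)}$ is independent of row $i$ of $A$. Write $U^{(i)}=V+W^{(i)}$. Its rows have length at most $2\sqrt\tau$. By Bernstein's inequality, with probability at least $1-n^{-7}$,
$$\Big|\sum_jR^0_{ij}u_j^{(i)}\Big|\le C\sqrt{np\tau\log n}\quad\text{for all }i.$$
It follows that $\|(\nabla F-\nabla F^{(i)})(W^{(i)})\|_F\le C\sqrt{np\tau\log n}$. Strong convexity and the two first-order optimality conditions give $\|W-W^{(i)}\|_F\le C\sqrt{\log n/(np\tau)}$. Each row of $R^0$ has norm at most $C\sqrt{np}$, so by (6),
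$$\Big|\sum_jR^0_{ij}u_j\Big|\le C\sqrt{np\tau\log n}.$$

*Row bounds.* Setting $w_i=0$ is feasible, so $\nabla_iF(W)\cdot w_i\le0$. By the mean value theorem,
$$\pi(u_i\cdot u_j)-\pi(v_i\cdot v_j)=\omega_{ij}(w_i\cdot u_j+v_i\cdot w_j),\qquad cp\le\omega_{ij}\le Cp.$$
Row $i$ of the gradient of the penalty has norm at most $Cp\tau\sqrt n\|W\|_F$. Hence
$$cnp\tau|w_i|^2\le\sum_{j\ne i}\omega_{ij}(w_i\cdot u_j)^2\le C|w_i|\big(\sqrt{np\tau\log n}+p\tau\sqrt n\|W\|_F\big).$$
This proves the row bound in (7). For large $C_0$, the minimizer is therefore interior.

*Criticality.* Let $\Omega=V^TU-U^TV$. The likelihood is constant along $Ue^{t\Omega}$, so differentiating $F$ along this curve gives $\operatorname{tr}\big(\Omega^T(V^TU+U^TV)\Omega\big)=0$. For small $\delta$, the middle factor is positive definite. Thus $\Omega=0$, the penalty has zero gradient, and $Z=UU^T$ is critical.

The inequality $F(W)\le F(0)$ gives $\ell(Z)\ge\ell(X^0)$. Finally, $\|Z-X^0\|_F\le C\sqrt{n/p}$, so $\|R(Z)\|\le\|R^0\|+Cp\|Z-X^0\|_F\le C\sqrt{np}$. ∎

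### Proof of Lemma 6

This is a bracketing argument of the kind used in [17]. Classify $X\in\mathcal S$ by the signs of $X_{ij}-\pi^{-1}(k/n^4)$, for $i<j$ and $0<k<n^4$. These are at most $n^6$ quadratic polynomials in $nd$ variables. By Warren's bound [18], they have at most $(Cn^6)^{nd}$ sign patterns.

For each class, let $f_{ij}(a)$ be the supremum of $P(a\mid X_{ij})$ over the class, where $a\in\{0,1\}$. Every member satisfies $P(a\mid X_{ij})\le f_{ij}(a)\le P(a\mid X_{ij})+n^{-4}$. Hence, for every member,
$$\mathbb E\sqrt{\frac{f_{ij}(A_{ij})}{P(A_{ij}\mid X^0_{ij})}}\le1-\tfrac12\Big(\sqrt{\pi(X_{ij})}-\sqrt{\pi(X^0_{ij})}\Big)^2+2n^{-2}.$$
Apply Markov's inequality to the product over $i<j$, and take a union bound over the classes. With probability at least $1-n^{-6}$, every $X\in\mathcal S$ satisfies
$$\ell(X^0)-\ell(X)\ge\sum_{i<j}\Big(\sqrt{\pi(X_{ij})}-\sqrt{\pi(X^0_{ij})}\Big)^2-Cn\log n.$$

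For $|x|\le M$, we have $(\sqrt{\pi(x+t)}-\sqrt{\pi(x)})^2\ge cpH(t)$. This follows from (8) when $|t|\le1$, and from monotonicity when $t<-1$. When $t>1$, the left side is at least $c\pi(x+t)\ge c\min(pe^t,1)\ge cp\min(t,L)$. The diagonal contributes at most $npL\le n$ to $p\mathcal H(X-X^0)$. ∎

### Proof of Theorem 3

Take $Z$ from Lemma 5. By (6) and (7), it is $4\tau$-regular and satisfies the hypotheses of Lemma 4, after $\gamma$ and $M$ are enlarged by constant factors. Here we use $L\le1+\log n$.

Considering $|u|\ge|t|/2$ and $|u|<|t|/2$ separately shows that $H(t+u)\le9(H(t)+u^2)$. We also have $\|Z-X^0\|_F^2\le Cn/p$ and $\ell(Z)\ge\ell(X^0)$. Lemma 6 therefore gives
$$\ell(Z)-\ell(X)\ge cp\,\mathcal H(X-Z)-Cn\log n.$$
Combining this with Lemma 4 and (6), every $X\in\mathcal S$ satisfies
$$\ell(Z)-\ell(X)\ge cn^2p\tau^2\quad\text{or the conclusion (4) of Lemma 4.} \tag{20}$$
So $Z$ is the unique maximizer. Finally, $\theta(Z)\le C/\sqrt{np\tau^2}$ and $\lambda_d(Z)\ge cn\tau$. These give (2) for both choices of the bound, and (3) gives the estimate for $q$. ∎

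### Proof of Theorem 4

Fix any sequence of graphs in the events of Theorem 3. Write $Z=X^*=zz^T$ with $z=\sqrt\lambda u$. Then $\lambda\asymp n\tau$ and $\|R\|=o(s\lambda)$. The matrix $N$ has diagonal entries $Z_{ii}$ and off-diagonal entries $Z_{ij}-(\pi(Z_{ij})-p)/s=O(\tau^2)$. So $\|N\|=o(\lambda)$.

*The angle.* We have $B/s=\lambda uu^T+R/s-N$ and $Ru=0$. Let $\vartheta$ be the acute angle between $e_1$ and $u$. Projecting the eigenvector equation onto $u^\perp$ gives
$$\tan\vartheta=(1+o(1))\,\zeta/\lambda=o(1).$$

*The loss.* Suppose that $|w|^2=O(1/(np\tau))$, which is $o(\tau)$. Then $X=(z+w)(z+w)^T$ has entries $O(\tau)$. By (8), (9) and $Rz=0$,
$$\ell(Z)-\ell(X)=(1+o(1))\,\frac s2\big(\lambda|w|^2+(z\cdot w)^2\big). \tag{21}$$
Indeed, the contributions of $w^TRw$, of $ww^T$ and of the missing diagonal are all $o(s\lambda|w|^2)$.

Along any subsequence on which $s\zeta^2$ is bounded, take $z+w=(z\cdot e_1)e_1$. Then $|w|^2=|z\cdot w|=\lambda\sin^2\vartheta$, and (21) gives $-\log\Lambda\le s\zeta^2/2+o(1)$.

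Conversely, along any subsequence on which $-\log\Lambda$ is bounded, take a multiple of $e_1e_1^T$ whose log-likelihood is within $o(1)$ of the supremum. By (20), it equals $(z+w)(z+w)^T$ with $np\sum_iH(\sqrt\tau|w_i|)=O(1)$. Since $np\to\infty$, this forces $|w|^2=O(1/(np\tau))$. Also, $|w|^2\ge\lambda\sin^2\vartheta$. So (21) gives $-\log\Lambda\ge(1-o(1))s\zeta^2/2-o(1)$. Together, the two bounds prove the formula for $\Lambda$.

*Evaluation of $\zeta$.* By (7), the moments of $z/\sqrt\tau$ are $\nu_k+o(1)$, for a suitable sign of $z$. The entrywise powers of $Z$ therefore satisfy
$$|(I-uu^T)Z^{\circ k}u|^2=n^2\tau^{2k}(\kappa_k+o(1)).$$
The diagonal of $N$ changes $\zeta$ by $O(\tau)$.

In case (a), $N_{ij}=-\frac12(1-2p)Z_{ij}^2+O(\tau^3)$ for $i\ne j$. Hence $s\zeta^2\asymp n^2p\tau^4=(np\tau^2)^2/p\to\infty$.

In case (b), $s=1/4$ and $N_{ij}=Z_{ij}^3/12+O(\tau^5)$ for $i\ne j$. Hence $\zeta=(1+o(1))n\tau^3\sqrt{\kappa_3}/12+O(\tau)$, which gives the stated expression. ∎

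### Proof of Corollary 2

Let $4$ divide $n$, let $\tau=n^{-1/4}$, and let the $x_i$ take the values $\pm1,\pm\frac12$ equally often. Then $\nu_2=5/8$, $\kappa_3$ is a positive constant, and (6) holds for large $n$. On the event of Theorem 3, the largest diagonal entry of $X^*$ is $(1+o(1))\tau$, the average is $(5/8+o(1))\tau$, and $h^*=O(\tau^2)$. Theorem 4(b) gives $\Lambda\to0$.

By the sign symmetry of the $x_i$, the number of edges has mean $\frac12\binom n2+O(n\tau)$. Its variance has order $n^2$. By the local limit theorem for sums of independent Bernoulli variables, it equals the integer $\frac12\binom n2$ with probability at least $c/n>n^{-5}$. So for every large such $n$, some graph in the event of Theorem 3 has density exactly $1/2$. ∎
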